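# Worst-Case Consistency in Semi-Supervised Learning: An Elementary Proof of the MaxMatch Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency regularization is a standard way to use unlabeled data in semi-supervised learning (SSL). To support a worst-case version of it, Jiang et al. bound the robust classification risk by two empirical losses and a complexity term. Their proof combines a risk decomposition with two applications of uniform convergence. In this paper, we prove the same inequality, with the same hypotheses and constants, in a few lines from the definitions. It holds for every training set, not only with high probability. The reason is that its weighted consistency term is never below one, so the proof also shows that the bound is vacuous as stated. The same argument gives their bound for convolutional networks. As a separate result, we record a version for probability outputs whose right-hand side can be arbitrarily small.

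## 1 Introduction

Labels are often much more expensive than inputs, and SSL aims to make up for scarce labels with unlabeled data. One successful approach asks a classifier to respond similarly to an input and to its perturbations [2], [3]. MaxMatch, introduced by Jiang et al. [1], penalizes the largest such discrepancy over a set of augmentations.

The main theorem of that paper [1, Theorem 1] is a generalization bound. It controls the robust zero-one risk by a worst-case consistency loss on unlabeled data, a classification loss on labeled data, two Rademacher complexities and two deviation terms. The original proof compares the zero-one loss with two forms of cross-entropy and splits the robust risk into two expectations. It then applies the Rademacher generalization theorem to each and takes a union bound.

None of the probabilistic steps is needed. The theorem assumes that all $n_c$ class scores lie in $[\varepsilon,1-\varepsilon]$, which forces the consistency loss to be at least $n_c\varepsilon\log\frac1{1-\varepsilon}$. The weight of this loss in the bound is exactly the reciprocal of that number. The weighted loss is therefore at least one, while the risk is at most one.

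Our contributions are as follows:

- We prove [1, Theorem 1] without using any earlier result. The inequality holds for all samples and all classifiers simultaneously.
- We obtain the convolutional network bound [1, Theorem 2] in the same way, without covering numbers, chaining or contraction.
- Since both bounds turn out to be vacuous, we give a non-vacuous variant for normalized outputs. It plays no part in the first two proofs.

The convergence theorem and the experiments of [1] are separate from these bounds, and we do not address them.

## 2 Related Work

We review only the work that bears on the bound and its proof.

### 2.1 Consistency Regularization

Virtual Adversarial Training [2] enforces consistency under the worst small perturbation of an input. FixMatch [3] enforces it between weak and strong augmentations, and MaxMatch [1] takes the worst of several strong augmentations. On the theoretical side, Wei et al. [4] analyze consistency regularization and self-training under an expansion assumption on the data. The bound studied here makes no such assumption.

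### 2.2 Robust Risk Decomposition

Zhang et al. [5] split the robust error into a natural error and a boundary error. Zhai et al. [6, Theorem 1] combine a label-free stability term with a Rademacher bound for the supervised term, and theirs is the closest predecessor of the theorem in [1]. Yang et al. [7] later sharpen the label-free term at the population level.

The only earlier proof of the MaxMatch bound that we know is the one in [1, Appendices B and C]. It follows this decomposition with cross-entropies in place of indicators, and invokes the Rademacher bound of [8]. That bound is stated for $[0,1]$-valued losses, a condition the cross-entropies need not meet. Our proof avoids this step.

The lower bound on the cross-entropy that we use is not new. It appears in [1, Appendix B], where it serves to dominate an indicator inside the population risk. Our observation is that applying it to the *empirical* consistency term finishes the whole proof. We are not aware of an earlier record of this observation.

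## 3 Model Formulation

We first fix the setting of [1] and state the general bound. We then turn to convolutional networks and to normalized outputs.

### 3.1 Generalization Bound for General Models

Let $\mathcal D_{XY}$ be a distribution on $\mathbb R^d\times[n_c]$, where $[n_c]=\{1,\dots,n_c\}$. The labeled set $\mathcal D_L=\{(x_i^l,y_i)\}_{i=1}^{n_l}$ is drawn i.i.d. from it. The unlabeled set $\mathcal D_U=\{x_i^u\}_{i=1}^{n_u}$ is drawn i.i.d. from its input marginal. Each input $x$ has a nonempty uncertainty set $\mathcal B(x)$, which may be infinite.

A classifier $f$ in the hypothesis class $\mathcal F$ outputs a score vector $s$ and predicts $y(s)=\operatorname{argmax}_j s_j$, with ties broken by a fixed rule. As in [1], the quantities whose expectations we take are assumed measurable.

**Definition 1 (Robust Risk).**

$$R(f)=\mathbb E_{(x,y)\sim\mathcal D_{XY}}\Big[\sup_{x'\in\mathcal B(x)}\mathbb I\big[y(f(x'))\ne y\big]\Big].$$

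**Definition 2 (Losses and Empirical Risks).** For a hard label $y$ and a soft label $t$, the cross-entropies are

$$\ell_{\rm CE}(s,y)=\log\sum_{j=1}^{n_c}e^{s_j-s_y},\qquad \ell_{\rm CE}(s,t)=\sum_{j=1}^{n_c}t_j\log\frac1{s_j}.$$

The consistency loss and the classification loss of $f$ are

$$u_f(x)=\sup_{x'\in\mathcal B(x)}\ell_{\rm CE}(f(x'),f(x)),\qquad v_f(x,y)=\ell_{\rm CE}(f(x),y).$$

Write $\widehat R_U(f)$ for the average of $u_f$ over $\mathcal D_U$, and $\widehat R_L(f)$ for the average of $v_f$ over $\mathcal D_L$. Put $\mathcal U=\{u_f:f\in\mathcal F\}$ and $\mathcal V=\{v_f:f\in\mathcal F\}$.

**Definition 3 (Rademacher Complexity).** For a class $\mathcal G$ of real functions, a sample $S=\{z_i\}_{i=1}^n$ and independent uniform signs $\sigma_i$,

$$Rad_S(\mathcal G)=\mathbb E_\sigma\Big[\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(z_i)\Big].$$

The following is [1, Theorem 1], with "with probability at least $1-\delta$" strengthened to "for every sample". Its proof is in Appendix A.

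**Theorem 1 (General Bound).** *Let $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1)$, and suppose that the classifiers in $\mathcal F$ have outputs in $[\varepsilon,1-\varepsilon]^{n_c}$. Set*

$$C_1=\frac{1}{n_c\,\varepsilon\log\frac1{1-\varepsilon}},\qquad C_2=\frac1{\log2}.$$

*Then for every $\mathcal D_L$, every $\mathcal D_U$ and every $f\in\mathcal F$,*

$$\begin{aligned}R(f)\le{}&C_1\widehat R_U(f)+C_2\widehat R_L(f)+2C_2\,Rad_{\mathcal D_L}(\mathcal V)+2C_1\,Rad_{\mathcal D_U}(\mathcal U)\\&+3C_2\sqrt{\frac{\log(4/\delta)}{2n_l}}+3C_1\sqrt{\frac{\log(4/\delta)}{2n_u}}.\end{aligned}\tag{1}$$

*In fact,*

$$R(f)\le 1\le C_1\widehat R_U(f).\tag{2}$$

**Remark 1.** Two conventions vary within [1]. Its Definition 1 prints the zero-one loss with "$=$", while its appendices use "$\ne$". Its Definition 3 swaps the two arguments of the soft-label loss inside the Rademacher complexity. Our proof applies unchanged under either reading of each.

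**Remark 2.** By (2), the right-hand side of (1) is never below one, so (1) carries no information about the risk. This is not caused by a misprint in $C_1$. For $n_c\ge2$, take $s$ near $(1-\varepsilon,\dots,1-\varepsilon)$ and $t$ near $(\varepsilon,\dots,\varepsilon)$, with $y(s)\ne y(t)$. Then $\ell_{\rm CE}(s,t)$ is arbitrarily close to $1/C_1$. Hence no smaller multiple of the cross-entropy dominates $\mathbb I[y(s)\ne y(t)]$ on the whole cube.

### 3.2 Generalization Bound for Convolutional Neural Networks

For convolutional networks, [1] takes $\mathcal B(x)$ to consist of $K\ge1$ augmentations and makes the complexity terms explicit. The bound involves parameter counts $W,W_g$, positive constants $C_N,C_M$ determined by norm constraints, and a universal constant $C_0>0$. Their values do not matter here. Define

$$\begin{aligned}
\Gamma&=\frac{16Kn_c}{\sqrt{n_u}}\cdot\frac{1-\varepsilon}{\varepsilon}\Big[1+3\sqrt{W_g\log(C_Mn_u)}\Big]+3\sqrt{\frac{\log(4/\delta)}{2n_u}},\\
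\psi&=\frac{4+12\sqrt{W\log(C_N\sqrt{n_ln_c})}}{\sqrt{n_ln_c}},\\
\Psi&=2\Big(\sqrt{n_c}\,\log^{3/2}(n_ln_ce)\,\psi+\frac1{\sqrt{n_l}}\Big)+\frac{\log(n_ce)}{n_l}\Big(\log\frac2\delta+\log\log n_l\Big).
\end{aligned}$$

We require only that these expressions be defined, that is, that $n_l\ge2$ and the radicands be nonnegative. The next statement contains [1, Theorem 2] and is proved in Appendix B.

**Theorem 2 (Bound for CNNs).** *Under the hypotheses of Theorem 1, for every $\mathcal D_L$, every $\mathcal D_U$ and every $f\in\mathcal F$,*

$$R(f)\le C_1\widehat R_U(f)+C_2\Big(1+\frac{C_0}2\Big)\widehat R_L(f)+C_1\Gamma+\frac{3C_0C_2}{2}\Psi.$$

### 3.3 A Non-Vacuous Bound for Normalized Outputs

The vectors in Remark 2 need not sum to one. For probability vectors, a change of prediction has a cost that does not depend on $\varepsilon$ or $n_c$.

**Lemma 1.** *Let $s,t$ be probability vectors, with all entries of $s$ positive. If $y(s)\ne y(t)$, then $\ell_{\rm CE}(s,t)\ge\log2$.*

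The case of one-hot $t$ is standard. Combining the lemma with the decomposition of [5], [6] and the classical use of a truncated Lipschitz surrogate [9] gives the following variant. Both proofs are in Appendix C.

**Theorem 3 (Bound for Normalized Outputs).** *In addition to the hypotheses of Theorem 1, suppose that every output sums to one. Then, with probability at least $1-\delta$, inequality (1) holds for all $f\in\mathcal F$ with $C_1$ replaced by $1/\log2$. The same is true if $v_f(x,y)$ is redefined throughout as $-\log f(x)_y$.*

**Remark 3.** The second form can be arbitrarily small. Take two classes and $\mathcal F=\{f\}$, where $f$ assigns probability $1-\varepsilon$ to the true label at $x$ and throughout $\mathcal B(x)$. Both complexities vanish, and the bound is $O(\varepsilon\log\frac1\varepsilon+n_l^{-1/2}+n_u^{-1/2})$ for fixed $\delta$.

## 4 Conclusion

The main generalization bound of MaxMatch follows from the fact that its weighted consistency term is at least one. This gives a short deterministic proof of that bound and of its counterpart for convolutional networks, and it shows that neither constrains the risk as stated. The intended link between worst-case consistency and robust risk does hold for probability outputs, with weight $1/\log2$ on the consistency term.

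## Appendix A: Proof of Theorem 1

*Proof.* For all $s,t\in[\varepsilon,1-\varepsilon]^{n_c}$,

$$\ell_{\rm CE}(s,t)=\sum_{j=1}^{n_c}t_j\log\frac1{s_j}\ \ge\ n_c\,\varepsilon\log\frac1{1-\varepsilon}=\frac1{C_1}.$$

Taking suprema and averaging gives $C_1\widehat R_U(f)\ge1$. Since $R(f)$ is a probability, (2) follows.

The other terms on the right of (1) are nonnegative. Indeed, $\ell_{\rm CE}(s,y)\ge\log e^{s_y-s_y}=0$. Also, replacing the supremum in Definition 3 by any one function $g$ gives $Rad_S(\mathcal G)\ge\frac1n\sum_i\mathbb E[\sigma_i]\,g(z_i)=0$. This proves (1). ∎

## Appendix B: Proof of Theorem 2

*Proof.* By (2), it suffices that $\widehat R_L(f)$, $\Gamma$ and $\Psi$ be nonnegative. The first was checked in Appendix A. The only summand in $\Gamma$ or $\Psi$ that can be negative is $\log\log n_l$. Since $n_l\ge2$ and $\delta<1$,

$$\log\frac2\delta+\log\log n_l\ge\log(2\log2)>0.\qquad\blacksquare$$

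## Appendix C: Proof of Theorem 3

*Proof of Lemma 1.* Let $a=y(s)$ and $b=y(t)\ne a$. For $j\ne a$ we have $2s_j\le s_j+s_a\le1$, so $\log\frac1{2s_j}\ge0$. Using $t_b\ge t_a$ and $4s_as_b\le(s_a+s_b)^2\le1$, we obtain

$$\ell_{\rm CE}(s,t)-\log2=\sum_jt_j\log\frac1{2s_j}\ge t_a\log\frac1{2s_a}+t_b\log\frac1{2s_b}\ge t_a\log\frac1{4s_as_b}\ge0.\qquad\blacksquare$$

We use two textbook results, in this appendix only.

**Fact 1** ([8, Theorem 3.3]). *Let $\mathcal H$ be a class of $[0,1]$-valued functions, let $S=\{z_i\}_{i=1}^n$ be an i.i.d. sample, and let $\eta\in(0,1)$. With probability at least $1-\eta$, every $h\in\mathcal H$ satisfies*

$$\mathbb E[h]\le\frac1n\sum_{i=1}^nh(z_i)+2Rad_S(\mathcal H)+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

**Fact 2** ([8, Lemma 5.7]). *If $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $Rad_S(\varphi\circ\mathcal G)\le L\cdot Rad_S(\mathcal G)$ for every class $\mathcal G$ of real functions and every sample $S$.*

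*Proof of Theorem 3.* Suppose that $y(f(x'))\ne y$ for some $x'\in\mathcal B(x)$. There are two cases.

1. If $y(f(x))=y$, then $u_f(x)\ge\log2$ by Lemma 1.
2. If $y(f(x))\ne y$, then $v_f(x,y)\ge\log2$. For the loss in Definition 2, this holds because two of the exponentials are at least one. For the redefined loss, it holds because $f(x)_y\le\frac12$.

Put $\varphi(r)=\min\{1,C_2r\}$. Since $u_f$ and $v_f$ are nonnegative, the classes $\varphi\circ\mathcal U$ and $\varphi\circ\mathcal V$ are $[0,1]$-valued, and the two cases give

$$R(f)\le\mathbb E[\varphi\circ u_f]+\mathbb E[\varphi\circ v_f].$$

Apply Fact 1 to each class with $\eta=\delta/2$ and take a union bound. Since $\varphi(r)\le C_2r$, the empirical averages are at most $C_2\widehat R_U(f)$ and $C_2\widehat R_L(f)$. By Fact 2, the complexities are at most $C_2Rad_{\mathcal D_U}(\mathcal U)$ and $C_2Rad_{\mathcal D_L}(\mathcal V)$. Finally, the deviation terms have coefficient $3\le3C_2$. This gives (1) with $C_2=1/\log 2$ in place of $C_1$. ∎
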